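\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\epsilon}

\title{A Hard Nut to Crack: Realizing the Parameter Savings of Sine Tweakers Is Equivalent to Worst-case Lattice Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural tweaker generates the update of a frozen $n\times d$ matrix $W$ as $\sigma(W\Theta_1)\Theta_2$. The PEANuT paper shows, by Kronecker's theorem, that a sine tweaker with $2rd$ parameters can approximate every rank-$r$ update, for which LoRA uses $r(n+d)$. We ask whether an efficient algorithm can realize this saving. Unless Learning with Errors is easy, it cannot. The lower bound holds for every bounded frozen matrix after an inverse-polynomial Gaussian perturbation, for random updates, and for every width up to $(1-\delta)nr/(d+r)$. For $n=O(d)$, accurate tweakers of these widths with polynomially bounded weights exist, and finding them is equivalent, under quantum reductions, to approximating the shortest independent vectors of arbitrary lattices within a polynomial factor. For Gaussian $W$ and $n=Cd\log d$ with $C$ large, relative error $0.01$ is attainable while error $0.99$ is hard to reach. Three algorithms show that the conditions on the width, the weights and the perturbation are close to optimal.
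\end{abstract}

\section{Introduction}

Parameter-efficient fine-tuning adapts a large model through a small number of trainable weights. LoRA \cite{lora} adds a product $AB$ of rank $r$ to a frozen matrix $W\in\R^{n\times d}$, at a cost of $r(n+d)$ parameters. PEANuT, due to Zhong et al.\ \cite{peanut}, adds the output of a \emph{neural tweaker} $\sigma(W\Theta_1)\Theta_2$. A tweaker of width $m$ has $2md$ parameters, however large $n$ is.

The strongest expressivity result in \cite{peanut} is its Proposition B.1, for the activation $\sigma(x)=\sin(2\pi x)$. If a column of $W$ has rationally independent entries,\footnote{The statement there says ``row''; the proof uses a column.} then tweakers of width $r$ are dense in the updates of rank $r$. For a matrix with $n=4d$, this matches LoRA with $2.5$ times fewer parameters.

The proof gives no way to find $\Theta_1$. One might suspect that the required weights are simply too large to store. We show that they are not: for $n=O(d)$ and slightly perturbed $W$, polynomially large weights give any prescribed inverse-polynomial accuracy. What remains is a computational question. \emph{Can any efficient procedure find a sine tweaker that matches a LoRA update with fewer parameters?}

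To answer it, we show that a perturbed matrix is computationally indistinguishable from one for which the conclusion of Kronecker's theorem fails at all the relevant scales. The columns of this second matrix lie very near a rational subspace of dimension $d+o(d)$ with a short integer basis. On it, a narrow tweaker with bounded weights cannot fit a random update at all. An algorithm that succeeds on the first matrix therefore tells the two apart, and this breaks Learning with Errors (LWE).

Our contributions are the following.
\begin{itemize}
\item We prove an explicit error floor for all polynomial-time algorithms at all widths up to $(1-\delta)nr/(d+r)$, assuming that LWE is hard (Theorem~\ref{thm:hard}).
\item For $n=O(d)$, we prove without any assumption that beating this floor is equivalent to a worst-case lattice problem (Theorem~\ref{thm:equiv}).
\item We give algorithms showing that the width threshold is sharp for the usual matrix shapes and growing rank, that exponentially large weights remove the obstacle, and that the floor has the correct power of the perturbation size (Section~\ref{sec:sens}).
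\end{itemize}

\section{Related Work}

The relevant literature falls into three groups: 1)~\textbf{expressivity of periodic activations}, 2)~\textbf{memorization}, and 3)~\textbf{lattice-based hardness}. \emph{Periodic activations} are known to defeat parameter counting, through digit extraction \cite{piantadosi} or through dense windings of a torus \cite{yarotsky}. Proposition B.1 of \cite{peanut} is of the second kind. \emph{Memorization} results apply when the rows of $W$ are viewed as data points. For scalar labels, $4\lceil n/d\rceil$ ReLU units suffice in general position \cite{belm}, and about $2n/d$ non-polynomial analytic units suffice generically \cite{madden}. These works operate above the parameter count. Our lower bound concerns the range below it, where approximate solutions still exist.

\emph{Lattice-based hardness} is nearest to this work. Simultaneous Diophantine approximation is NP-hard in the worst case \cite{lagarias}. Building on continuous LWE \cite{clwe}, Song, Zadik and Bruna \cite{szb} proved that a noisy periodic neuron is hard to learn from Gaussian inputs; see \cite{lzz} for ReLU networks. These reductions plant a secret in the labels and use the fact that random labels cannot be predicted. In our problem the labels are already random and \emph{can} be fitted, so we plant the secret in the inputs. Vafa and Vaikuntanathan \cite{vv}, following Ajtai \cite{ajtai}, proved hardness for the symmetric perceptron and for number partitioning, where solutions also exist without planting. Benedetti et al.\ \cite{collision} study collisions in networks with oscillating activations. A solution in \cite{vv} is an approximate linear relation. A wide tweaker controls only a sum of sines, which does not prescribe the phase of any single unit.

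Replacing a public matrix by an indistinguishable ``lossy'' one is an idea from cryptography \cite{pw,gkpv}. Turning uniform residues into Gaussians by discrete Gaussian sampling is also known \cite{gvv,vv}. We use these ideas to construct a lossy version of an arbitrary perturbed real matrix, with only $o(d)$ extra dimensions. This is what lets the lower bound reach the parameter count.

\section{Methodology}

We first fix the model. We then show that integer structure in $W$ limits every sine tweaker, and that such structure can be hidden. The main theorems combine these two facts.

\subsection{Preliminary}

\textbf{The fitting problem.} Throughout, $\sigma(x)=\sin(2\pi x)$ acts entrywise, $d$ is sufficiently large, and
\[
d<n\le d^2,\qquad 1\le r\le d,\qquad d^{-O(1)}\le\tau\le1 .
\]
As in smoothed analysis \cite{st}, the frozen matrix is
\[
W=\bar W+\tau G,\qquad \bar W\in[-1,1]^{n\times d},
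\]
where $\bar W$ is fixed and $G$ has independent $N(0,1)$ entries. The choice $\bar W=0$, $\tau=1$ gives a Gaussian matrix.

The target update is $AB$. Here $A\in\R^{n\times r}$ has independent $N(0,1)$ entries, independent of $W$, and $B\in\R^{r\times d}$ is a known matrix with orthonormal rows. Projecting the rows of $\Theta_2$ onto the row space of $B$ cannot increase the error. So we drop $B$, take $\Theta_1\in\R^{d\times m}$ and $\Theta_2\in\R^{m\times r}$, and call this pair an \emph{$(\eps,R)$-fit} if all its entries lie in $[-R,R]$ and
\[
\|\sigma(W\Theta_1)\Theta_2-A\|_F\le\eps\sqrt{nr}.
\]
The zero update has error $\eps=1+o(1)$. An algorithm receives $W$ and $A$ and must output a fit. We define the \emph{load} $\kappa$ and, when $\kappa<1$, the \emph{floor} $\eps_*$ by
\begin{equation}\label{eq:floor}
\kappa=\frac{m(d+r)}{nr},\qquad \eps_*=\Big(\frac{\tau}{n^5}\Big)^{\kappa/(1-\kappa)} .
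\end{equation}
The load is the number of unknowns per target entry. The letter $\delta$ denotes a constant in $(0,1)$. If $\kappa\le1-\delta$, then $\eps_*\ge d^{-O(1)}$.

All size parameters, and $\bar W$, are computable in time $\poly(d)$. For a general $\bar W$ the proofs are unchanged, with $\bar W$ supplied as advice. Algorithms read polynomially many bits of each real input and output rational numbers.

\medskip\noindent\textbf{Lattice problems.} For a lattice $\Lambda$ of dimension $D$, let $s(\Lambda)$ be the least $s$ such that $\Lambda$ contains $D$ independent vectors of length at most $s$. The problem $\mathrm{SIVP}_\gamma$ asks for $D$ independent lattice vectors of length at most $\gamma s(\Lambda)$.

Let $\chi$ be the law of $N(0,\lambda)$ rounded to the nearest integer. The problem $\mathrm{LWE}_{\lambda,q}$ asks to distinguish $(K,\,s^\top K+e^\top\bmod q)$ from a uniform pair. Here $K\in\Z_q^{\lambda\times N}$ is uniform, $N=\poly(\lambda)$, and $s,e$ have independent entries with law $\chi$.

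\begin{fact}[Regev \cite{regev}, with the short secrets of \cite{acps}]\label{fact:regev}
Let $q$ be prime with $\lambda\le q\le\poly(\lambda)$. Suppose that a classical or quantum polynomial-time algorithm solves $\mathrm{LWE}_{\lambda,q}$ with inverse-polynomial advantage for all large $\lambda$. Then $\mathrm{SIVP}_\gamma$ in dimension $\lambda$ can be solved in quantum polynomial time with $\gamma=\widetilde O(q\sqrt\lambda)$.
\end{fact}

\subsection{Inherent Limitation of Integer Weights}

If $Z$ is an integer matrix, then $\sigma(Z\Phi)$ depends only on $\Phi$ modulo $1$. Large weights gain nothing, and parameter counting becomes valid again.

\begin{proposition}\label{prop:count}
Suppose that $\kappa\le1-\delta$ and $d\le N=d+o(d)$. Let $Z\in\Z^{n\times N}$ have rows of $\ell_1$ norm at most $d^3/\tau$, and fix $\bar A\in\R^{n\times r}$. With probability $1-e^{-\Omega(d)}$ over $A$,
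\[
\|\sigma(Z\Phi)\Psi-\bar A-A\|_F\ \ge\ e^{-\delta}\eps_*\sqrt{nr}
\qquad\text{for all }\Phi\in\R^{N\times m},\ \Psi\in\R^{m\times r}.
\]
The probability bound is uniform in $Z$ and $\bar A$.
\end{proposition}

No bound on $\Psi$ is required, so large cancellations between hidden units are covered. The proof is in Appendix~\ref{app:count}.

\begin{remark}
A matrix quantized to a fixed number of bits, with one scale per column, is an integer matrix times a diagonal matrix. For such frozen weights, Proposition~\ref{prop:count} with $\tau=1$ gives an unconditional error floor.
\end{remark}

\subsection{Hiding Integer Structure in the Frozen Weights}

The perturbed matrix $W$ almost surely satisfies the hypothesis of Kronecker's theorem. It can nevertheless be imitated by a matrix that nearly factors through a small integer matrix.

\begin{proposition}\label{prop:lossy}
Let $d^{\Omega(1)}\le\lambda=o(d)$, $N=d+\lambda$ and $2\le q\le2^{\poly(d)}$. There is a randomized polynomial-time map from $(K,Y)\in\Z_q^{\lambda\times N}\times\Z_q^{n\times N}$ to $W'\in\R^{n\times d}$ with the following properties, for every $K$.
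\begin{enumerate}
\item[(i)] If $Y$ is uniform, the law of $W'$ is within total variation $e^{-\Omega(\lambda)}$ of the law of $W$.
\item[(ii)] Suppose that $Y=SK+E\bmod q$, where $S,E$ have independent entries with law $\chi$. Then with probability $1-e^{-\Omega(\lambda)}$,
\[
W'=ZM+E',
\]
where $Z\in\Z^{n\times N}$ has rows of $\ell_1$ norm at most $d^3/\tau$, $M\in\R^{N\times d}$, and $E'$ has rows of $\ell_2$ norm at most $d/q$.
\end{enumerate}
\end{proposition}

Raising $q$ shrinks $E'$ and leaves the bound on $Z$ unchanged. For this reason the floor will not depend on how large the tweaker's weights are allowed to be. The proof is in Appendix~\ref{app:lossy}.

\subsection{Theoretical Analysis}

We begin by checking that good tweakers of width $r$ exist with moderate weights.

\begin{proposition}\label{prop:exist}
Let $m=r$ and $\eps=\eps(d)\in(0,1)$. With probability $1-o(1)$ there is an $(\eps,R)$-fit with $R=(\sqrt d/\tau)(2/\eps)^{O(n/d)}$.
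\end{proposition}

Our main result says that they cannot be found efficiently, even if the algorithm may use a larger width.

\begin{theorem}[Hardness]\label{thm:hard}
Let $\kappa\le1-\delta$ and $1\le R\le2^{\poly(d)}$. Suppose that a polynomial-time algorithm outputs a $((1-\delta)\eps_*,R)$-fit with probability $p$. Then for all integers $\lambda,q$ with
\[
d^{\Omega(1)}\le\lambda=o(d),\qquad n^3R^2/\eps_*\le q\le2^{\poly(d)},
\]
a classical polynomial-time reduction with one call to this algorithm solves $\mathrm{LWE}_{\lambda,q}$ with advantage at least $(p-e^{-\Omega(\lambda)})/n$.

The same holds for the target $\bar A+A$ in place of $A$, where $\bar A$ is computed from $W$ by any polynomial-time procedure.
\end{theorem}

The last sentence lets the target depend on the frozen weights. For example, $\bar A$ may be a LoRA factor obtained by fine-tuning $W$, expressed in units of the noise added to it.

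The gap between existence and computation can be almost the whole range of errors. Take $W$ Gaussian, $m=r$ and $n=\lceil Cd\log d\rceil$. Then $\kappa\le2/(C\log d)$, so $\eps_*\ge e^{-10/C-o(1)}$. For a large constant $C$, a $(0.01,\poly(d))$-fit exists with high probability, and finding a $(0.99,\poly(d))$-fit breaks LWE with polynomial modulus.

For bounded aspect ratios the reduction has a converse.

\begin{theorem}[Equivalence]\label{thm:equiv}
Let $n=O(d)$, $m\ge r$ and $\kappa\le1-\delta$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some polynomial $\gamma$, $\mathrm{SIVP}_\gamma$ can be solved on all lattices in quantum polynomial time.
\item[(b)] For every constant $c>0$, some quantum polynomial-time algorithm finds a $(d^{-c},\poly(d))$-fit with probability $1-o(1)$.
\item[(c)] Some quantum polynomial-time algorithm finds a $((1-\delta)\eps_*,\poly(d))$-fit with probability at least $1/\poly(d)$.
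\end{enumerate}
\end{theorem}

Statement (a) mentions neither the frozen matrix nor the rank nor the width. So beating the floor for one admissible choice of these would beat it for all of them. Appendices~\ref{app:exist}, \ref{app:hard} and~\ref{app:equiv} contain the proofs.

\section{Complexity Analysis}

We now compare sine tweakers with LoRA for $2d\le n=O(d)$ and $r=o(d)$, assuming that LWE with polynomial modulus is hard.

\medskip\noindent\textbf{Space complexity.} By Proposition~\ref{prop:exist}, $2rd$ numbers of $O(\log d)$ bits each describe the update to any prescribed inverse-polynomial accuracy. The saving in the number of parameters is therefore real at modest precision.

\medskip\noindent\textbf{Computational complexity.} By Theorem~\ref{thm:hard}, reaching every such accuracy efficiently with polynomial weights requires $m\ge(1-o(1))nr/d$. The tweaker then has at least $(2-o(1))nr$ parameters, which is more than LoRA has. For $n=4d$, the count rises from $0.4$ times that of LoRA to $1.6$ times. Storing $\Theta_2$ in factored form leaves $m(d+r)+rd\ge(1-o(1))r(n+d)$ parameters, which at best ties with LoRA.

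\section{Sensitivity Analysis}\label{sec:sens}

Theorem~\ref{thm:hard} raises three questions.
\begin{enumerate}
\item[\textbf{RQ1}] Does the problem become easy once the load exceeds $1$?
\item[\textbf{RQ2}] Is a bound on the weights necessary?
\item[\textbf{RQ3}] Must the floor decrease with the perturbation size $\tau$?
\end{enumerate}

\subsection{Sensitivity w.r.t.\ Width}

\begin{proposition}\label{prop:wide}
Let $m=(r+1)\lceil n/d\rceil$ and $\eps\in(0,1)$. A classical algorithm running in time $\poly(d,\log(1/\eps))$ finds an $(\eps,\poly(d)/\eps)$-fit with probability $1-o(1)$.
\end{proposition}

Suppose that $r\to\infty$ and $r=o(d)$, and that $n/d$ is an integer or tends to infinity. This width then has load $1+o(1)$. In this regime the computational threshold is exactly $\kappa=1$, which answers RQ1. The proof is in Appendix~\ref{app:wide}.

\subsection{Sensitivity w.r.t.\ Weight Magnitude}

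\begin{proposition}\label{prop:lattice}
Let $m=r$ and $\eps\in(0,1)$. Using one call to $\mathrm{SIVP}_\gamma$ in dimension $n+d$ and further time $\poly(d,\log(\gamma/\eps))$, one can find, with probability $1-o(1)$, an $(\eps,R)$-fit with $R=\tau^{-1}(\gamma n/\eps)^{O(n/d)}$.
\end{proposition}

The LLL algorithm \cite{lll} solves $\mathrm{SIVP}_\gamma$ in polynomial time with $\gamma=2^{(n+d)/2}$. For $n=O(d)$ and $\eps=d^{-O(1)}$, it therefore fits at width $r$ with $R=2^{O(d)}$. In the other direction, beating the floor with $R=2^{d^c}$ for some $c\in(0,1)$ would solve LWE with modulus $2^{\lambda^{1-\Omega(1)}}$: take $\lambda=\lceil d^{(1+c)/2}\rceil$ in Theorem~\ref{thm:hard}. This answers RQ2. The proof is in Appendix~\ref{app:equiv}.

\subsection{Sensitivity w.r.t.\ the Perturbation}

\begin{proposition}\label{prop:noise}
Let $m=r$ and $n=\alpha d$ for a fixed integer $\alpha\ge2$. Suppose that $\beta=(6\tau\sqrt d)^{1/(\alpha-1)}\le1/2$. There is a matrix $\bar W$ for which a classical polynomial-time algorithm finds an $(O(\beta\sqrt{\log d}),\poly(d))$-fit with probability $1-o(1)$.
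\end{proposition}

For $r=o(d)$ and $\tau=d^{-c}$ with $c>1/2$, the error of this algorithm and the floor are respectively
\[
d^{-(c-1/2)/(\alpha-1)+o(1)}\qquad\text{and}\qquad d^{-(c+5)/(\alpha-1)-o(1)}.
\]
Since $c$ can be arbitrarily large, the power of $\tau$ in \eqref{eq:floor} is optimal in this setting. This answers RQ3. The proof is in Appendix~\ref{app:noise}.

\section{Conclusion}

Sine tweakers can represent low-rank updates with fewer parameters than LoRA, but computing these representations is as hard as worst-case lattice approximation. For bounded aspect ratios it is exactly as hard.

The results have limits. They concern targets with a random component and the sine activation, and do not bear on the empirical performance of ReLU tweakers. For $n=O(d)$ the floor is inverse-polynomial, the exponent $5$ is not optimized, and we do not know whether a small constant error is already hard. For bounded $r$, a constant factor separates the hard widths from the easy ones.

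\appendix
\section{Details of Theoretical Results}

We use two standard facts. First, if $\varphi$ is a Gaussian density on $\R$ with standard deviation $s\ge1$ and any mean, Poisson summation gives
\begin{equation}\label{eq:poisson}
\Big|\sum_{k\in\Z}\varphi(x+k)-1\Big|\le3e^{-2\pi^2s^2}\qquad\text{for all }x.
\end{equation}
Second, we use Warren's bound \cite{warren}, in the form given in \cite{gj}. If $u\ge v$, then $u$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDu/v)^v$ sign vectors in $\{-1,0,1\}^u$.

Algorithms are described in real arithmetic. Each step can be carried out to any accuracy $2^{-\poly(d)}$ in polynomial time. We comment on rounding where it matters.

\subsection{Proof of Proposition~\ref{prop:count}}\label{app:count}

The idea is that the output is a rational function of polynomial degree in $m(N+r)$ variables, so it meets few cells of a fine grid.

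\begin{proof}
Put $H=d^3/\tau$, $\eta=\delta/4$, $\rho=e^{-\delta}\eps_*$ and $h=\eta\rho$. Write $v=m(N+r)=\kappa'nr$. Then $\kappa'=(1+o(1))\kappa\le1$.

\emph{Step 1: rational parametrization.} By continuity, it suffices to consider $\Phi$ with no entry in $\frac12+\Z$. Set $t_{kj}=\tan(\pi\Phi_{kj})$. For an integer $z$,
\[
e^{2\pi\mathrm i z\Phi_{kj}}=\frac{(1+\mathrm i\operatorname{sgn}(z)\,t_{kj})^{2|z|}}{(1+t_{kj}^2)^{|z|}} .
\]
Hence each entry of $\sigma(Z\Phi)$ is a quotient of real polynomials of degree at most $2H$, with positive denominator. Let $F=\sigma(Z\Phi)\Psi-\bar A$. Each entry of $F$ is a quotient of polynomials of degree at most $2mH+1\le3mH$ in the $v$ variables $(t,\Psi)$, again with positive denominator.

\emph{Step 2: counting rounded outputs.} Let $[F]$ be obtained by clipping each entry of $F$ to $[-\sqrt d,\sqrt d]$ and then rounding down to $h\Z$. The entries of $[F]$ lie in
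\[
\mathcal G=h\Z\cap(-\sqrt d-h,\sqrt d\,],\qquad |\mathcal G|\le4\sqrt d/h .
\]
The matrix $[F]$ is determined by the signs of the numbers $F_{ia}-g$ with $g\in\mathcal G$. After clearing denominators, these are the signs of $nr|\mathcal G|\ge v$ polynomials of degree at most $3mH$. Since $nr/v\le n/m$, Warren's bound shows that $[F]$ takes at most $\Xi^v$ values, where
\[
\Xi=\frac{96e\,nH\sqrt d}{h}=O\Big(\frac{n^{4.5}}{\tau\eps_*}\Big).
\]
We have $\Xi=n^{O(1)}$ and $\kappa'/\kappa=1+o(1)$. Therefore $\Xi^{\kappa'/\kappa}\le n^5/(\tau\eps_*)=\eps_*^{-1/\kappa}$, where the equality is \eqref{eq:floor}. So $[F]$ takes at most $\eps_*^{-nr}$ values.

\emph{Step 3: Gaussian measure.} Call $A$ typical if its entries lie in $[-\sqrt d,\sqrt d]$ and $\|A\|_F^2\ge(1-\eta)nr$. By the Gaussian and chi-squared tail bounds, $A$ is atypical with probability at most $2nre^{-d/2}+e^{-\eta^2nr/4}=e^{-\Omega(d)}$.

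Suppose that $A$ is typical and $\|F-A\|_F<\rho\sqrt{nr}$. Clipping $F$ does not increase this distance, so $\|[F]-A\|_F\le(1+\eta)\rho\sqrt{nr}$. A ball of this radius in $\R^{nr}$ has volume at most $(\sqrt{2\pi e}\,(1+\eta)\rho)^{nr}$. On typical matrices the Gaussian density is at most $(2\pi e^{1-\eta})^{-nr/2}$. The typical part of one ball therefore has probability at most
\[
\big(e^{\eta/2}(1+\eta)\rho\big)^{nr}\le\big(e^{-\delta/2}\eps_*\big)^{nr}.
\]
Summing over the values of $[F]$ gives $e^{-\delta nr/2}=e^{-\Omega(d)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lossy}}\label{app:lossy}

We lift $Y/q$ from the torus to a Gaussian matrix, and then project away the $\lambda$ directions that carry the secrets. In the LWE case, only an integer part and a small error survive.

\begin{proof}
Represent $K$ and $Y$ with entries in $\{0,\dots,q-1\}$. Over $\R$, the kernel of $K$ has dimension at least $N-\lambda=d$. Compute from $K$ a matrix $C\in\R^{N\times d}$ with $KC=0$ and $C^\top C=I$, and set
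\[
X_0=\frac{\sqrt\lambda}{\tau}\,\bar WC^\top,\qquad M=\frac{\tau}{\sqrt\lambda}\,C .
\]
Let $\varphi$ be the density of $N(0,\lambda)$. Draw $U$ uniformly from $[0,1)^{n\times N}$. Independently for each $(i,j)$, choose $X_{ij}$ among the points $x\in[-\lambda,\lambda)$ with
\[
x\equiv(Y_{ij}+U_{ij})/q-(X_0)_{ij}\pmod1,
\]
with probability proportional to $\varphi(x)$. Output
\[
W'=(X_0+X)M=\bar W+\tau XC/\sqrt\lambda .
\]

(i) If $Y$ is uniform, the prescribed residues are independent and uniform modulo $1$. So the $X_{ij}$ are independent with density $\varphi(x)/\Sigma(x)$ on $[-\lambda,\lambda)$, where $\Sigma(x)$ is the sum of $\varphi$ over $(x+\Z)\cap[-\lambda,\lambda)$. By \eqref{eq:poisson} and the Gaussian tail, $\Sigma(x)=1+O(e^{-\lambda/2})$ uniformly in $x$. Hence $X/\sqrt\lambda$ is within total variation $O(nNe^{-\lambda/2})=e^{-\Omega(\lambda)}$ of a standard Gaussian matrix. The same holds for $XC/\sqrt\lambda$, because $C^\top C=I$.

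(ii) If $Y\equiv SK+E\pmod q$, then
\[
Z=X_0+X-(SK+E+U)/q
\]
is an integer matrix. Since $KM=0$, we get $W'=ZM+E'$ with $E'=(E+U)M/q$.

With probability $1-e^{-\Omega(\lambda)}$, all entries of $S$ and $E$ lie in $[-\lambda,\lambda]$. Assume this. The rows of $\bar W$ have norm at most $\sqrt d$ and the rows of $C$ have norm at most $1$. Thus
\[
|Z_{ij}|\le\sqrt{\lambda d}/\tau+\lambda+\lambda^2+(\lambda+1)=o(d^2)/\tau .
\]
As $N\le2d$, the rows of $Z$ have $\ell_1$ norm at most $d^3/\tau$. The rows of $E'$ have $\ell_2$ norm at most $(\lambda+1)\sqrt N/(q\sqrt\lambda)\le d/q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

We need a quantitative form of Kronecker's theorem, which follows from a standard second-moment argument.

\begin{lemma}\label{lem:kron}
Let $Q\ge2$ be an integer, $T=\lceil\sqrt d/\tau\rceil$ and $L=\lceil Q^{3n/(d-1)}\rceil$. With probability $1-e^{-\Omega(d)}$, for every $y\in\R^n$ there are $k\in\Z^d$ and $z\in\Z^n$ with $\|k\|_\infty\le L$ and $\|TWk+z-y\|_\infty\le1/Q$.
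\end{lemma}

\begin{proof}
The claim depends only on $TW$ modulo $1$. By \eqref{eq:poisson}, this is within total variation $e^{-\Omega(d)}$ of a uniform $V\in(\R/\Z)^{n\times d}$. Any two distinct vectors $k,k'\in\{1\}\times\{1,\dots,L\}^{d-1}$ are linearly independent. Hence all nontrivial Fourier coefficients of $(Vk,Vk')$ vanish. So the $L^{d-1}$ points $Vk$ are uniform and pairwise independent.

Partition $(\R/\Z)^n$ into $Q^n$ cubes of side $1/Q$. By Chebyshev's inequality, a given cube contains none of these points with probability at most $Q^n/L^{d-1}$. So some cube is empty with probability at most $Q^{2n}/L^{d-1}\le Q^{-n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Let $b=1/\eps$, and let $A'$ be $A$ with its entries clipped to $[-b,b]$. Then $|A_{ia}-A'_{ia}|\le A_{ia}^2/(4b)$. With probability $1-o(1)$, the average of the $A_{ia}^4$ is at most $4$, and so $\|A-A'\|_F\le\frac\eps2\sqrt{nr}$.

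Apply Lemma~\ref{lem:kron} with $Q=\lceil4\pi/\eps^2\rceil$ to each column of $\arcsin(A'/b)/(2\pi)$. Let the resulting vectors $Tk$ be the columns of $\Theta_1$, and let $\Theta_2=bI$. Every entry of $\sigma(W\Theta_1)\Theta_2-A'$ is at most $2\pi b/Q\le\eps/2$ in absolute value. The weights are bounded by $\max(TL,b)$, which has the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
We treat the target $\bar A+A$; the first statement is the case $\bar A=0$. Consider the following test on $(K,Y)$. Form $W'$ as in Proposition~\ref{prop:lossy}, compute $\bar A$ from $W'$, draw a fresh $A$, and run the fitting algorithm on $(W',\bar A+A)$. Evaluate its error to within $\eps_*/n$. Accept if the weights lie in $[-R,R]$ and the computed error is at most $(1-\delta+1/n)\eps_*$.

If $Y$ is uniform, the test accepts with probability at least $p-e^{-\Omega(\lambda)}$, by Proposition~\ref{prop:lossy}(i). Finite precision does not affect this bound. The entries of $W$ and $A$ have densities at most $1/\tau$, so computing $d$ more bits than are read gives the correct bits except with probability $e^{-\Omega(d)}$.

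Now let $Y=SK+E\bmod q$, and assume the decomposition $W'=ZM+E'$ of Proposition~\ref{prop:lossy}(ii). Let $\Theta_1,\Theta_2$ be any matrices with entries in $[-R,R]$. The entries of $E'\Theta_1$ are at most $d^{3/2}R/q$ in absolute value. Also $m\le n$, because $\kappa<1$. Hence each entry of
\[
\sigma(W'\Theta_1)\Theta_2-\sigma(ZM\Theta_1)\Theta_2
\]
is at most $2\pi md^{3/2}R^2/q\le2\pi\eps_*/\sqrt n$ in absolute value. If the test accepts, then $\Phi=M\Theta_1$ satisfies
\[
\|\sigma(Z\Phi)\Theta_2-\bar A-A\|_F\le(1-\delta+o(1))\,\eps_*\sqrt{nr}<e^{-\delta}\eps_*\sqrt{nr}.
\]
The matrix $A$ is independent of $(Z,\bar A)$. By Proposition~\ref{prop:count}, such a pair $(\Phi,\Theta_2)$ exists with probability $e^{-\Omega(d)}$. So the test accepts with probability $e^{-\Omega(\lambda)}$.

Finally, take an LWE challenge with $N$ columns, and choose $i\in\{1,\dots,n\}$ uniformly. Fill the first $i-1$ rows of $Y$ with fresh LWE rows for the same $K$, put the challenge in row $i$, and fill the remaining rows uniformly. The acceptance probabilities telescope, and the advantage is at least $(p-e^{-\Omega(\lambda)})/n$.
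\end{proof}

\subsection{Proofs of Proposition~\ref{prop:lattice} and Theorem~\ref{thm:equiv}}\label{app:equiv}

We use the classical lattice for Diophantine approximation and Babai's rounding \cite{lll,babai}. Lemma~\ref{lem:kron} bounds the covering radius of this lattice.

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Put $D=n+d$, $\Gamma=2\gamma D^{3/2}$ and $Q=\lceil4\pi d\Gamma/\eps\rceil$. With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:kron} holds and the entries of $A$ lie in $[-d,d]$. Let $V$ be a rational matrix within $1/(dLQ)$ of $TW$ in each entry, and define
\[
\Lambda=\big\{(Vk+z,\ k/(QL)):k\in\Z^d,\ z\in\Z^n\big\}\subset\R^D .
\]
Given $(y,y')\in\R^n\times\R^d$, round $QLy'$ to $k_0\in\Z^d$, and apply the lemma to $y-Vk_0$ to obtain $k_1$ and $z$. The lattice point with coefficients $(k_0+k_1,z)$ is within $2/Q$ of $(y,y')$ in each coordinate. So the covering radius of $\Lambda$ is at most $2\sqrt D/Q$. Since $s(\Lambda)$ is at most twice the covering radius \cite[Chapter 7]{mg}, the SIVP call returns $D$ independent lattice vectors of length at most $4\gamma\sqrt D/Q$.

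Let $y$ be a column of $\arcsin(A/d)/(2\pi)$. Expand $(y,0)$ in these vectors and round the coefficients to the nearest integers. This gives a lattice point within $\Gamma/Q$ of $(y,0)$. Its coefficients $(k,z)$ satisfy
\[
\|k\|_\infty\le\Gamma L,\qquad \|TWk+z-y\|_\infty\le2\Gamma/Q .
\]
Use the vectors $Tk$ as the columns of $\Theta_1$, and take $\Theta_2=dI$. The error in each entry is at most $4\pi d\Gamma/Q\le\eps$. The weights are bounded by $T\Gamma L=\tau^{-1}(\gamma n/\eps)^{O(n/d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Assume (a). By repetition, the SIVP algorithm succeeds with probability $1-o(1)$. Since $n=O(d)$, Proposition~\ref{prop:lattice} gives (b) after padding with zero units. Statement (b) implies (c), because $\eps_*\ge d^{-O(1)}$.

Assume (c). Given $\lambda$, take $d=\lambda^2$ and a polynomially bounded prime $q\ge n^3R^2/\eps_*$. Theorem~\ref{thm:hard} solves $\mathrm{LWE}_{\lambda,q}$ with inverse-polynomial advantage, and Fact~\ref{fact:regev} gives (a).
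\end{proof}

\subsection{Proof of Proposition~\ref{prop:wide}}\label{app:wide}

We use the derivative neurons of Bubeck et al.\ \cite{belm}, sharing each base unit among the $r$ outputs. Polynomial weights require a bound on the conditioning of the resulting linear system.

\begin{proof}
Let $\ell=\lceil n/d\rceil\le d$ and $T=\lceil n^2/\tau\rceil$. For a row $w$ of $W$, write $w_j$ for its coordinates. Let $J\in\R^{n\times\ell d}$ have the corresponding row $(\cos(2\pi Tw_k)\,w_j)_{k\le\ell,\,j\le d}$.

Fix $V\in\R^{\ell\times d}$ with $\|V\|_F=1$, and put $F(w)=\sum_{k,j}V_{kj}\cos(2\pi Tw_k)w_j$. We claim that
\begin{equation}\label{eq:anti}
\Pr\big[|F(w)|\le\tau n^{-7}\big]=O(n^{-2}).
\end{equation}
Choose $(k_0,j_0)$ with $|V_{k_0j_0}|\ge1/d$, and let $c(w)=\sum_kV_{kj_0}\cos(2\pi Tw_k)$. By \eqref{eq:poisson}, each $Tw_j\bmod1$ has density between $1/2$ and $2$. Given the coordinates other than $w_{k_0}$, the event $|c(w)|\le n^{-5}$ confines $\cos(2\pi Tw_{k_0})$ to an interval of length at most $2n^{-4}$. By the arcsine law, this event has probability $O(n^{-2})$.

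Next condition on the coordinates other than $w_{j_0}$ and on $Tw_{j_0}\bmod1$. All the cosines are now fixed, and $F(w)=c(w)w_{j_0}+\text{constant}$. The variable $w_{j_0}$ lies in a progression of step $1/T$, and each value has conditional probability at most $1/(T\tau)$. If $|c(w)|>n^{-5}$, at most $2T\tau n^{-2}+1$ of these values satisfy $|F(w)|\le\tau n^{-7}$. Their total probability is at most $3n^{-2}$. This proves \eqref{eq:anti}.

Since $\ell d\ge n$, for each row of $J$ we may choose $V$ orthogonal to the other $n-1$ rows and depending only on them. By \eqref{eq:anti} and a union bound, with probability $1-O(1/n)$ each row is at distance at least $\tau n^{-7}$ from the span of the others. Then $J$ has a right inverse of norm at most $n^{7.5}/\tau$.

For each column $a$ of $A$, compute the least-norm solution $(u_{1a},\dots,u_{\ell a})\in(\R^d)^\ell$ of $Ju=A_{\cdot a}$. With probability $1-o(1)$, these vectors have polynomial norm, and $\sum_k\langle w,u_{ka}\rangle^2\le P$ for all rows $w$ and all $a$, for a fixed polynomial $P=P(d)\ge1$. Put $h=\eps/(2\pi P)$. If $w$ is the $i$-th row of $W$, Taylor's theorem gives
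\[
\bigg|\sum_{k=1}^{\ell}\frac{\sigma(\langle w,Te_k+hu_{ka}\rangle)-\sigma(\langle w,Te_k\rangle)}{2\pi h}-A_{ia}\bigg|\le\pi hP=\frac\eps2 .
\]
This tweaker uses the $(r+1)\ell$ hidden vectors $Te_k$ and $Te_k+hu_{ka}$. Its weights are bounded by $\poly(d)/\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

We store the phases as successive digits, in the spirit of \cite{piantadosi}, and correct for the perturbation one scale at a time.

\begin{proof}
Let $\bar W$ consist of the blocks $\beta^lI_d$ for $l=0,\dots,\alpha-1$, stacked vertically. Write $W_l=\beta^lI+\tau G_l$ for the blocks of $W$. With probability $1-o(1)$, every $G_l$ has operator norm at most $3\sqrt d$, and $b=\max_{i,a}|A_{ia}|=O(\sqrt{\log d})$. Then $\tau\|G_l\|\le\beta^{\alpha-1}/2\le\beta^l/2$, so
\[
\|W_l\|\le\tfrac32\beta^l,\qquad\|W_l^{-1}\|\le2\beta^{-l}.
\]
Let $(y_0,\dots,y_{\alpha-1})$ be a column of $\arcsin(A/b)/(2\pi)$, split into blocks. Start from $\theta=0$. For $l=\alpha-1,\dots,0$ in turn, choose $v_l\in[-\frac12,\frac12]^d$ with $v_l\equiv y_l-W_l\theta\pmod1$, and add $W_l^{-1}v_l$ to $\theta$.

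Step $l$ makes $W_l\theta\equiv y_l\pmod1$ and moves $\theta$ by at most $\beta^{-l}\sqrt d$. The later steps move $W_l\theta$ by at most
\[
\tfrac32\beta^l\sqrt d\sum_{j<l}\beta^{-j}\le3\beta\sqrt d .
\]
So the final phases have root-mean-square error at most $3\beta$. Use the resulting vectors $\theta$ as the columns of $\Theta_1$, and take $\Theta_2=bI$. The error is at most $6\pi b\beta$. The entries of $\Theta_1$ are bounded by $2\beta^{1-\alpha}\sqrt d\le1/\tau$.
\end{proof}

\end{document}
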